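# What a Nyström Sketch Certifies About Its Own Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common rule for sizing a randomized Nyström preconditioner enlarges the sketch until the smallest Nyström eigenvalue is comparable with the regularization parameter. This paper determines what the rule guarantees for an arbitrary positive-semidefinite matrix. In dimension $n$ with sketch size $\ell$, this one number bounds the entire preconditioned spectrum: when the test passes, the $j$th eigenvalue is at most of order $\sqrt{n(\ell+j)}/j$ times the regularization parameter, and this order is attained. The condition number can therefore reach $\sqrt{n\ell}$, yet the conjugate gradient method achieves any fixed accuracy in $O(n^{1/5}+(n\ell)^{1/6})$ iterations. Neither exponent can be reduced. A second statistic of the same sketch certifies a constant condition number without further matrix–vector products. The analysis rests on an exact formula for the spectrum of a Nyström-preconditioned matrix.

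## 1. Motivation

Saad begins his chapter on preconditioning techniques [20, Chap. 10] with this assessment:

> "Finding a good preconditioner to solve a given sparse linear system is often viewed as a combination of art and science."

For matrices with spectral decay, Frangella, Tropp, and Udell [10] supplied much of the science. They proved that a Gaussian sketch yields an excellent preconditioner once its size is proportional to the effective dimension. The user, however, does not know the effective dimension and must decide when to stop sketching. We ask whether the sketch itself can make that decision.

### 1.1. The preconditioner and the test

Let $A\in\mathbb R^{n\times n}$ be positive semidefinite (psd), let $\mu>0$, and write $A_\mu=A+\mu I$. We want to solve $A_\mu x_\star=b$ using matrix–vector products (matvecs) with $A$. Draw a standard normal $\Omega\in\mathbb R^{n\times\ell}$ with $1\le\ell\le n$, set $Y=A\Omega$, and form

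$$\hat A=Y(\Omega^TY)^\dagger Y^T=U\hat\Lambda U^T,\qquad \hat\Lambda=\operatorname{diag}(\hat\lambda_1\ge\dots\ge\hat\lambda_\ell).$$

The preconditioner of [10] and the preconditioned matrix are

$$P=\frac{U(\hat\Lambda+\mu I)U^T}{\hat\lambda_\ell+\mu}+(I-UU^T),\qquad M=P^{-1/2}A_\mu P^{-1/2}.$$

Nyström PCG is the conjugate gradient method (CG) with preconditioner $P$. We start it at $x_0=0$ and measure the relative error $\|x_t-x_\star\|_{A_\mu}/\|x_\star\|_{A_\mu}$.

"Strategy 2" of [10, Sec. 5.4.2] doubles $\ell$ until $\hat\lambda_\ell/\mu$ drops below a tolerance, for which the value $10$ is suggested. In effect, it substitutes the *empirical condition number*

$$\hat\kappa=(\hat\lambda_\ell+\mu)/\mu$$

for the true condition number $\kappa_2(M)$. The test costs no matvecs, and it was later adopted for composite optimization [21]. Its justification [10, Prop. 5.7] assumes that $\ell$ already exceeds a multiple of an effective dimension, which the user cannot check. What does the test guarantee without that assumption?

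### 1.2. Guarantees

Throughout, $C$ and $c$ denote positive absolute constants. The first result shows that $\hat\lambda_\ell$ controls every eigenvalue of $M$.

**Theorem 1.1 (Spectral envelope).** *Fix any psd $A$ and any $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\mu\le\lambda_j(M)\le C\delta^{-5/2}\,(\hat\lambda_\ell+\mu)\,\frac{\sqrt{n(\ell+j)}}{j}\qquad\text{for all }j=1,\dots,n.$$

In particular, $\kappa_2(M)=O(\hat\kappa\sqrt{n\ell})$. Only a few eigenvalues can be this large, so the iteration count is much smaller than the condition number suggests.

**Corollary 1.2 (Iteration count).** *Let $0<\epsilon\le1/2$, and set $\Gamma=n\hat\kappa^2\log^4(2/\epsilon)$. On the event of Theorem 1.1, Nyström PCG reaches relative error $\epsilon$ within*

$$C\delta^{-5/4}\big(\Gamma^{1/5}+(\Gamma\ell)^{1/6}\big)\quad\text{iterations.}$$

Suppose that the test passes, and fix $\delta$. Then the solve takes $O(n^{1/3}\log^{2/3}(1/\epsilon))$ iterations, whatever the matrix and the sketch size. The sketch and the solve together take $O(\ell+n^{1/5}\log^{4/5}(1/\epsilon))$ matvecs. These powers of $n$ are optimal.

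**Theorem 1.3 (Sharpness).** *Fix $\mu>0$. In items 2 and 3, let $n$ be sufficiently large.*

1. *If $\ell+j+2\le n/2$, there is a psd $A$ for which, with probability at least $0.9$,*
$$\hat\lambda_\ell\le10\mu,\qquad\lambda_n(M)\le2\mu,\qquad\lambda_j(M)\ge\mu\,\frac{\sqrt{n(\ell+j)}}{4j}.$$
2. *Let $1\le\tau\le n$. For any randomized algorithm that uses at most $c(n\tau^2)^{1/5}$ matvecs, there are $A$ and $b$ for which, with probability at least $2/3$, we have $\hat\lambda_\ell\le10\tau\mu$ and the algorithm has relative error at least $1/2$. This covers $t$ steps of Nyström PCG whenever $\ell+t\le c(n\tau^2)^{1/5}$.*
3. *If $3\sqrt n\log n\le\ell\le n/4$, there are $A$ and $b$ for which, with probability at least $0.9$, we have $\hat\lambda_\ell\le2\mu$ and Nyström PCG has relative error above $n^{-2}$ after $\lfloor c(n\ell)^{1/6}\rfloor$ iterations.*

The dependence on $n$ disappears if we read one more number from the sketch. Define

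$$\hat\gamma=\frac{\lambda_k(Y^TY+\mu\,\Omega^TY)}{\ell\mu^2},\qquad k=\lfloor\ell/16\rfloor. \tag{1.1}$$

**Theorem 1.4 (Dimension-free certificate).** *Let $\ell\ge100$. For every psd $A$, with probability at least $1-2e^{-\ell/200}$,*

$$\kappa_2(M)\le\hat\kappa+8\sqrt{\hat\kappa\hat\gamma}.$$

*If also $\ell\ge32(d_{\rm eff}(\mu)+1)$, where $d_{\rm eff}(\mu)=\operatorname{tr}(AA_\mu^{-1})$, then $\hat\kappa\le2$ and $\hat\gamma\le4$ with probability at least $1-e^{-\ell/200}$.*

### 1.3. Example: two eigenvalues

The matrix in Theorem 1.3, item 3, is $A=\mu(aI_\ell\oplus I_{n-\ell})$ with $a=(n\ell)^{1/3}/\log n$. Unpreconditioned CG solves this system in two steps.

The sketch captures most of the leading eigenspace but barely touches a few directions in it. Those directions produce the *smallest* Nyström eigenvalues, so the test reports $\hat\kappa\le3$. Meanwhile, the preconditioner spreads the single large eigenvalue over a long interval. When $\ell=n/4$, a two-step problem becomes one that needs order $n^{1/3}$ steps.

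### 1.4. Comparison to prior work

The analyses of Nyström preconditioning in [4, 7, 10] are a priori, and they pass through the approximation error $\|A-\hat A\|$; see also the survey [8]. Balabanov et al. [2] obtain better a priori bounds for a different construction, range deflation. Corollary 3.2 shows that the leading eigenvalues under the preconditioner $(\hat A+\mu I)/\mu$ never exceed those left by range deflation with the same sketch.

Among a posteriori methods, "Strategy 1" of [10] estimates $\|A-\hat A\|$ by the power method, which requires further passes over $A$. Leave-one-out estimators [9, 14] avoid those passes, but they target the Frobenius-norm error. Spectra of sketched matrices have also been used to estimate numerical rank [15] and to test a sketch size against the effective dimension [18]. Theorem 1.4 is in the same spirit, and it bounds the preconditioned condition number itself. We know of no earlier unconditional guarantee, or lower bound, for the test based on $\hat\lambda_\ell$.

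Our proofs borrow three ideas. Leaving out a block of columns is related to [9] and to the distance method of Rudelson and Vershynin [19]. The hard instance in item 2 uses the Wishart construction of Braverman et al. [3]; see [6] for later matvec lower bounds. Section 6 views the Nyström error as a random section of an ellipsoid, as in [13].

### 1.5. Roadmap

Section 2 collects background. Section 3 computes the preconditioned spectrum. Section 4 proves the guarantees for the test, and Section 5 proves that they are sharp. Section 6 treats the new certificate. Three technical lemmas are proved in the appendix.

### 1.6. Notation

Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order. We write $\preceq$ for the Loewner order, $\|\cdot\|$ for the spectral norm, and $\|x\|_H^2=x^THx$. For $r>0$, set

$$A_r=A+rI,\qquad B_r=A^2+rA,\qquad\rho=\hat\lambda_\ell+\mu.$$

If $\operatorname{rank}A<\ell$, then $\hat A=A$ and $M=\mu I$ almost surely. When bounding $M$, we may therefore assume that $\Omega^TA\Omega$ is invertible. Arithmetic is exact throughout.

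## 2. The Nyström residual

### 2.1. Definition and basic properties

For a psd matrix $H$ and any test matrix $X$, write

$$H\langle X\rangle=HX(X^THX)^\dagger X^TH,\qquad H/X=H-H\langle X\rangle.$$

If $N$ is an orthonormal basis for $\operatorname{range}(H^{1/2}X)^\perp$, then $H/X=H^{1/2}NN^TH^{1/2}$. Hence $H/X$ and $N^THN$ have the same nonzero eigenvalues, and

$$v^T(H/X)v=\min_w\,\|v-Xw\|_H^2. \tag{2.1}$$

Thus $H/X$ is homogeneous and Loewner-increasing in $H$, and it decreases as the range of $X$ grows.

The nonzero eigenvalues of $\hat A$ are those of $(\Omega^TY)^{-1}Y^TY$, so

$$\hat\lambda_\ell=\min_{z\ne0}\frac{\|A\Omega z\|^2}{\|\Omega z\|_A^2}. \tag{2.2}$$

### 2.2. Facts about Gaussian matrices

Let $G\in\mathbb R^{m\times q}$ be standard normal, let $F$ be fixed, and let $u\ge0$.

**(G1)** $\mathbb E\|FG\|^2\le(\|F\|\sqrt q+\|F\|_F)^2$ [10, App. B]. By Gaussian concentration, $\|FG\|\le\|F\|(\sqrt q+u)+\|F\|_F$ except with probability $e^{-u^2/2}$.

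**(G2)** If $m\ge q$ and $r=m-q+1$, then $\mathbb P\{\sigma_{\min}(G)\le s\}\le(es\sqrt m/r)^r$ [12, Prop. A.3]. For $q=1$, this follows from the chi-square Chernoff bound.

**(G3)** If $Z\in\mathbb R^{\ell\times p}$ is a uniformly random orthonormal frame and $z$ is a fixed unit vector, then $\mathbb P\{\|Z^Tz\|^2\le\theta p/\ell\}\le(e\theta)^{p/2}$ for $0<\theta<1$ [5, Lem. 2.2].

**(G4)** Let $S$ be a compact subset of the unit sphere, with Gaussian width $w(S)=\mathbb E\max_{y\in S}g^Ty$. If $\|F\|\le1\le\|F\|_F$, then
$$\min_{y\in S}\|FGy\|>\sqrt{\|F\|_F^2-1}-w(S)-u$$
except with probability $e^{-u^2/2}$. This is Gordon's minimax inequality [11], combined with Gaussian concentration and the bound $\operatorname{Var}\|Fg\|\le1$.

**(G5)** Let $m=q+j$ with $j\ge0$, and let $v$ minimize $\|Gv\|$ subject to $v_1=1$. Then $(\|Gv\|^2,\|v\|^2)$ has the law of $(\chi^2_{j+1},\,1+\chi^2_{q-1}/\chi^2_{j+2})$, with the three chi-square variables independent. This is the classical distribution of a regression residual and its coefficient vector [16, Sec. 3.2].

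## 3. The preconditioned spectrum

The results in this section are deterministic. The preconditioned spectrum turns out to be that of a Nyström residual whose test matrix has undergone half a step of power iteration.

**Proposition 3.1 (Exact spectrum).** *Let $A$ be psd, let $X$ be any test matrix, and let $r>0$. For every $j$,*

$$s_j:=r\,\lambda_j\big((A\langle X\rangle+rI)^{-1}(A/X)\big)=\lambda_j\big(A/(A_r^{1/2}X)\big).$$

*Moreover, $s_j(s_j+r)\le\lambda_j(B_r/X)$.*

*Proof.* Let $N$ be an orthonormal basis for $\operatorname{range}(A^{1/2}X)^\perp$, and set $F=A^{1/2}N$. Then $A/X=FF^T$ and $A\langle X\rangle+rI=A_r-FF^T$. By the Woodbury identity, the nonzero $s_j$ are the nonzero eigenvalues of

$$S:=rF^T(A_r-FF^T)^{-1}F=r(I-F^TA_r^{-1}F)^{-1}-rI=(N^TA_r^{-1}N)^{-1}-rI.$$

The last step uses $I-AA_r^{-1}=rA_r^{-1}$.

The matrix $\tilde N=A_r^{-1/2}N(N^TA_r^{-1}N)^{-1/2}$ is an orthonormal basis for the orthogonal complement of $\operatorname{range}(A^{1/2}A_r^{1/2}X)=\operatorname{range}(B_r^{1/2}X)$. Since $\tilde N^TA_r\tilde N=(N^TA_r^{-1}N)^{-1}$, we have $S=\tilde N^TA\tilde N$. This proves the identity.

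The nonzero eigenvalues of $B_r/X$ are those of $\tilde N^TB_r\tilde N$, and $\tilde N^TB_r\tilde N\succeq S^2+rS$. This proves the inequality. ∎

As a first consequence, we can rank three ways of using one sketch: Nyström preconditioning, range deflation [2], and classical deflation.

**Corollary 3.2 (Comparison with deflation).** *Suppose that $X\in\mathbb R^{n\times\ell}$ and that $X^TAX$ is invertible. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(A_\mu X)$. For $j\le n-\ell$,*

$$\mu\,\lambda_j\big((A\langle X\rangle+\mu I)^{-1}A_\mu\big)\le\lambda_j\big((I-\Pi)A_\mu(I-\Pi)\big)\le\lambda_j(A_\mu/X).$$

*Proof.* Each quantity equals $\mu+\lambda_j(N_w^TAN_w)$, where $N_w$ is an orthonormal basis for $\operatorname{range}(w(A)^{1/2}X)^\perp$. The respective weights are $w(x)=x(x+\mu)$, $(x+\mu)^2$, and $x+\mu$.

For all but finitely many $s>0$, congruence by $[N_w,\ (A-sI)^{-1}w(A)^{1/2}X]$ gives

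$$n_+(N_w^TAN_w-sI)=n_+(A-sI)-n_+\big(X^Tw(A)(A-sI)^{-1}X\big),$$

where $n_+$ counts positive eigenvalues. If $f=w/\tilde w$ is nondecreasing and $f(s)>0$, then $w(x)/(x-s)\ge f(s)\tilde w(x)/(x-s)$. So the weight $w$ leaves no more eigenvalues above $s$ than $\tilde w$ does. Apply this with $f=x/(x+\mu)$ and with $f=x+\mu$. ∎

We now pass to the scaled preconditioner $P$.

**Proposition 3.3 (Deterministic bound).** *For every $j$,*

$$\mu\le\lambda_j(M)\le\rho+2\sqrt{\lambda_j(B_\rho/\Omega)}.$$

*Proof.* Comparing eigenvalues on $\operatorname{range}(U)$ and on its complement, we find

$$\mu P\preceq\hat A+\mu I\preceq\rho P,\qquad\hat A+\rho I\preceq2\rho P.$$

The lower bound follows from $\hat A\preceq A$. For the upper bound, write $A_\mu=(\hat A+\mu I)+E$ with $E=A/\Omega$. Weyl's inequality gives

$$\lambda_j(M)\le\rho+\lambda_j(E^{1/2}P^{-1}E^{1/2})\le\rho+2\rho\,\lambda_j\big((\hat A+\rho I)^{-1}E\big).$$

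Apply Proposition 3.1 with $r=\rho$. ∎

## 4. What the test certifies

A small value of $\hat\lambda_\ell$ exhibits one vector in the range of $\Omega$ on which $A$ is small. If the residual had $j$ large eigenvalues, then any block of about $j/2$ fresh columns would detect them in every direction. The exhibited vector would have to avoid a random such block, and this is improbable.

### 4.1. Proof of Theorem 1.1

Set $H_r=B_r/r^2$. For $r\le r'$, we have $(r/r')^2H_r\preceq H_{r'}\preceq H_r$. Hence, for any $X$, the function $r\mapsto\lambda_j(H_r/X)$ is continuous and nonincreasing. It also tends to zero as $r\to\infty$.

Let $z$ be a unit minimizer in (2.2), and put $x=\Omega z$. Then $\|Ax\|^2=\hat\lambda_\ell\,x^TAx\le\hat\lambda_\ell\|x\|\|Ax\|$. It follows that $\|Ax\|\le\rho\|x\|$, and so

$$\|\Omega z\|_{H_r}^2\le2\|\Omega\|^2\qquad\text{for all }r\ge\rho. \tag{4.1}$$

Define

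$$\eta=\frac\delta9,\qquad\theta=\Big(\frac\eta{2e}\Big)^2,\qquad t_j=\frac{4\sqrt{n(\ell+j)}}{\theta\sqrt\eta\,j}\ge1.$$

By Proposition 3.3, it suffices to show that $\lambda_j(H_\rho/\Omega)<t_j^2$ for all $j$, with probability at least $1-\delta$.

*Leaving out a block.* Fix $j$, and set $p=\min\{\ell,\lceil j/2\rceil\}$. Draw a uniformly random $\ell\times\ell$ orthogonal matrix $[Z,Z_\perp]$, independent of $\Omega$, where $Z$ has $p$ columns. Then $G=\Omega Z$ and $X=\Omega Z_\perp$ are independent standard normal matrices.

The shift $\rho$ depends on $G$, so we replace it by one that does not. Let $r_\star$ be the largest $r$ with $\lambda_j(H_r/X)\ge t_j^2$. Let $V$ contain $j$ leading orthonormal eigenvectors of $H_{r_\star}/X$. If no such $r$ exists, let $V$ be any fixed orthonormal frame. In both cases $V$ depends only on $X$, so $V^TG\in\mathbb R^{j\times p}$ is standard normal.

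Suppose that $\lambda_j(H_\rho/\Omega)\ge t_j^2$. Because $H_\rho/X\succeq H_\rho/\Omega$, the number $r_\star$ exists and $r_\star\ge\rho$. Decompose $\Omega z=GZ^Tz+XZ_\perp^Tz$. Then (4.1) and (2.1) yield

$$2\|\Omega\|^2\ge(GZ^Tz)^T(H_{r_\star}/X)(GZ^Tz)\ge t_j^2\,\sigma_{\min}^2(V^TG)\,\|Z^Tz\|^2. \tag{4.2}$$

*Small-ball estimates.* Since $j-p+1\ge\lceil j/2\rceil$, fact (G2) gives

$$\mathbb P\{\sigma^2_{\min}(V^TG)\le\theta j\}\le\eta^{\lceil j/2\rceil}.$$

The vector $z$ is independent of $Z$, so (G3) gives

$$\mathbb P\{\|Z^Tz\|^2\le\theta p/\ell\}\le\eta^{\lceil j/2\rceil}.$$

When $p=\ell$, this last probability is zero. Finally, $\mathbb P\{\|\Omega\|^2>4n/\eta\}\le\eta$ by (G1) and Markov's inequality.

Outside these three events, the left side of (4.2) is at most $8n/\eta$. Since $p/\ell\ge j/(2(\ell+j))$, the right side strictly exceeds

$$\frac{t_j^2\theta^2j^2}{2(\ell+j)}=\frac{8n}\eta.$$

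This is a contradiction. The total failure probability over all $j$ is at most $\eta+2\sum_{j\ge1}\eta^{\lceil j/2\rceil}\le9\eta=\delta$. ∎

### 4.2. Proof of Corollary 1.2

We use the classical outlier bound for CG [1]. After $j-1+m$ iterations, the relative error is at most

$$2\exp\big(-2m\sqrt{\lambda_n(M)/\lambda_j(M)}\big).$$

By Theorem 1.1, for any $j\le n$, the error falls to $\epsilon$ within

$$j+C\delta^{-5/4}\big(\Gamma(\ell+j)/j^2\big)^{1/4}$$

iterations. Choose $j=\lceil\max\{\Gamma^{1/5},(\Gamma\ell)^{1/6}\}\rceil$, so that $\Gamma(\ell+j)\le2j^6$. If this $j$ exceeds $n$, use instead that CG terminates in $n$ steps. ∎

## 5. What the test misses

This section proves Theorem 1.3. By scaling, take $\mu=1$. Each example has two diagonal blocks, and $\Omega_1,\Omega_2$ denote the corresponding row blocks of $\Omega$.

### 5.1. The envelope is attained

*Proof of item 1.* Take $A=aI_{\ell+j}\oplus I_{n-\ell-j}$ with $a=\sqrt{n(\ell+j)}/(4j)$.

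The vectors $(w,0)$ with $\Omega_1^Tw=0$ form a space of dimension $j$. They are eigenvectors of $A$ and are orthogonal to $A\Omega$, so $P$ fixes them. Hence $\lambda_j(M)\ge a+1$. Also, $P\succeq I$ implies $\lambda_n(M)\le2$.

Apply (G5) to $\Omega_1$, and insert $z=v/\|v\|$ in (2.2). We obtain $\hat\lambda_\ell\le1+\xi$, where $\xi=a^2\|\Omega_1z\|^2/\|\Omega_2z\|^2$. The denominator is an independent $\chi^2_{n-\ell-j}$ variable, and $\mathbb E\|v\|^{-2}=(j+2)/(\ell+j+1)$. Therefore

$$\mathbb E\,\xi=\frac{a^2(j+1)(j+2)}{(\ell+j+1)(n-\ell-j-2)}\le\frac34.$$

Markov's inequality gives $\mathbb P\{\xi>9\}\le1/12$. ∎

### 5.2. Small sketches: the exponent 1/5

We hide a hard $k\times k$ system beside a large multiple of the identity. The next lemma limits the progress that any algorithm can make on that system.

**Lemma 5.1 (Captured energy).** *Let $W=GG^T$, where $G\in\mathbb R^{k\times k}$ is standard normal. Let $\mathcal V$ be the span of $m\le k-2$ adaptively chosen matvec queries to $W$. Then*

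$$\mathcal C:=\max_{v\in\mathcal V}\,(2e_1^Tv-v^TWv)\qquad\text{satisfies}\qquad\mathbb E\,\mathcal C\le\frac m{k-1-m}.$$

The proof appears in Appendix A.1.

*Proof of item 2.* Take $k=\lfloor(n\tau^2/6)^{1/5}\rfloor$, $A=kW\oplus\tau I_{n-k}$, and $b=e_1$. Let $(\omega_1,\omega_2)$ be the first column of $\Omega$. By (2.2),

$$\hat\lambda_\ell\le\tau+\frac{k^2\|W\omega_1\|^2}{\tau\|\omega_2\|^2}.$$

Since $\mathbb E\operatorname{tr}W^2=k^2(2k+1)$, the second term has mean at most $3k^5/(\tau(n-k-2))\le\tau$. Thus $\hat\lambda_\ell\le10\tau$ with probability at least $8/9$.

Treat the output $x$ of the algorithm as one more query. Let $\mathcal V$ be spanned by the first blocks of all $m$ queries. Since $A_1\succeq kW\oplus0$, we have $2b^Tx-x^TA_1x\le\mathcal C/k$. Therefore

$$\frac{\|x-x_\star\|_{A_1}^2}{\|x_\star\|_{A_1}^2}\ge1-\frac{\mathcal C}{\mathcal E},\qquad\text{where }\mathcal E=e_1^T(W+I/k)^{-1}e_1.$$

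Now $1/\mathcal E=\min_{v_1=1}v^T(W+I/k)v$. By (G5), this is at most a variable with the law of $\chi_1^2+(1+\chi^2_{k-1}/\chi_2^2)/k$. Hence $1/\mathcal E\le C$ with probability at least $0.9$.

By Lemma 5.1, $\mathcal C\le10m/(k-1-m)$ with probability at least $0.9$. When $m/k$ is below a small constant, these bounds give $\mathcal C/\mathcal E\le3/4$. All three events occur together with probability above $2/3$. Averaging over $W$ produces a fixed matrix $A$. ∎

### 5.3. Large sketches: the exponent 1/6

Let $c_1,\dots,c_\ell$ be the cosines of the principal angles between $\operatorname{range}(\Omega)$ and the span of the first $\ell$ coordinate vectors. We need two lemmas, proved in Appendices A.2 and A.3.

**Lemma 5.2 (No gaps).** *Let $n$ be large, let $\sqrt n\le\ell\le n/4$, and set $\Delta=100\log n/\sqrt{n\ell}$. With probability at least $0.99$, every closed interval of length $2\Delta$ in $[0,\frac12\sqrt{\ell/n}]$ contains some $c_i$.*

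**Lemma 5.3 (Polynomials on a mesh).** *Let $0<y_1\le y_2/8$, and let $t\ge1$ be an integer. Suppose that a finite set $S$ meets every interval $[y,(1+h)y]\subset[y_1,y_2]$. If $h(t+t^2y_1/y_2)$ is below a small absolute constant, then every polynomial $p$ of degree at most $t$ with $p(0)=1$ satisfies*

$$\max_S|p|\ge\tfrac12\exp\big(-30t\sqrt{y_1/y_2}\big).$$

*Proof of item 3.* Take $A=aI_\ell\oplus I_{n-\ell}$ with $a=(n\ell)^{1/3}/\log n$. The assumption on $\ell$ gives $a\ge4n/\ell$. Also, $a\Delta=100(n\ell)^{-1/6}$ tends to zero. We work on the event of Lemma 5.2.

*Reduction to planes.* By the CS decomposition, there are $\ell$ mutually orthogonal planes on which $A$ acts as $\operatorname{diag}(a,1)$, and $\operatorname{range}(\Omega)$ is spanned by the vectors $(c_i,\sqrt{1-c_i^2})$, one in each plane. Set $\zeta_i=ac_i/\sqrt{1-c_i^2}$. In the $i$th plane, $\hat A$ has eigenvector $(\zeta_i,1)$ and eigenvalue $\hat\lambda(\zeta_i)$, where

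$$\hat\lambda(\zeta)=\frac{\zeta^2+1}{\zeta^2/a+1}.$$

The range $0\le\zeta\le\sqrt a$ corresponds to cosines at most $a^{-1/2}\le\frac12\sqrt{\ell/n}$. There, $\zeta$ is a $2a$-Lipschitz function of the cosine. So every interval of length $4a\Delta$ in $[0,\sqrt a]$ contains some $\zeta_i$. In particular, $\min_i\zeta_i\le1$, which gives $\hat\lambda_\ell\le2$ and $\rho\le3$.

*The preconditioned eigenvalues form a mesh.* The matrix $K=A_1^{1/2}P^{-1}A_1^{1/2}$ has the same spectrum as $M$. On the $i$th plane it equals $F(\zeta_i)F(\zeta_i)^T$, where

$$F(\zeta)=\frac1{\sqrt{1+\zeta^2}}\begin{pmatrix}\sqrt{a+1}&\zeta\sqrt{(a+1)\phi}\\-\sqrt2\,\zeta&\sqrt{2\phi}\end{pmatrix},\qquad\phi=\frac\rho{\hat\lambda(\zeta)+1}.$$

Let $y(\zeta)=\|F(\zeta)\|^2$, so each $y(\zeta_i)$ is an eigenvalue of $K$. The upper-left entry gives $y(1)\ge a/2$. At $\zeta=\sqrt a$ we have $\phi\le6/(a+3)$, and hence $y(\sqrt a)\le\|F(\sqrt a)\|_F^2\le10$.

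For $\zeta\ge1$, each entry of $F$ has logarithmic derivative at most $2$ in magnitude. Thus $\|F'\|\le2\|F\|_F\le2\sqrt2\|F\|$, and $\log y$ is $6$-Lipschitz.

Set $h=50a\Delta$. By continuity, every interval $[s,(1+h)s]\subset[10,a/2]$ contains the image of a subinterval of $[1,\sqrt a]$ of length at least $\log(1+h)/6>4a\Delta$. It therefore contains an eigenvalue of $K$.

*Slow convergence.* Let $t=\lfloor c(n\ell)^{1/6}\rfloor$. Then $ht\le5000c$ and $ht^2/a\to0$. For small $c$, Lemma 5.3 applies with $y_1=10$ and $y_2=a/2$. Every polynomial $p$ of degree at most $t$ with $p(0)=1$ then satisfies

$$\|p(K)\|\ge\tfrac12\exp(-C\sqrt{\log n}).$$

Take $b=A_1^{1/2}g$, where $g$ is standard normal and independent of $\Omega$. The relative error after $t$ iterations is $\|p(K)g\|/\|g\|$ for one such polynomial.

With probability at least $0.98$, we have $\|g\|\le10\sqrt n$, and every coordinate of $g$ in an eigenbasis of $K$ exceeds $1/(100n)$ in magnitude. The error is then at least $n^{-3/2-o(1)}>n^{-2}$. Averaging over $g$ produces a fixed $b$. ∎

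The doubling strategy does not stop early on this example. For a sketch with at most $\ell/2$ columns, (G1) and (G4) give $\|\Omega_1z\|^2\ge\ell\|\Omega_2z\|^2/(180n)$ for all $z$, except with probability $2e^{-c\ell}$. By (2.2), the smallest Nyström eigenvalue is then at least $a/46$, so the test rejects that sketch.

## 6. A dimension-free certificate

### 6.1. Analysis

The smallest eigenvalue of a sketched matrix reflects only the least favorable direction in the sketch. An interior eigenvalue is more informative.

**Lemma 6.1.** *Let $H$ be psd, let $\ell\ge100$, and set $k=\lfloor\ell/16\rfloor$. With probability at least $1-2e^{-\ell/200}$,*

$$\|H/\Omega\|\le14\,\lambda_k(\Omega^TH\Omega)/\ell.$$

*Proof.* If $\operatorname{rank}H\le\ell$, then $H/\Omega=0$ almost surely. Otherwise, restrict to the range of $H$, so that $H$ is invertible. Choose $\nu>0$ so that $D=H(H+\nu I)^{-1}$ has trace $\ell/2$.

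Suppose that $\|H/\Omega\|\ge5\nu/3$. By Section 2.1, some nonzero $x\perp H^{1/2}\Omega$ satisfies $x^THx\ge(5\nu/3)\|x\|^2$. The unit vector $y$ parallel to $H^{1/2}x$ then obeys

$$\Omega^Ty=0,\qquad y^TD^{-1}y=1+\nu\,y^TH^{-1}y\le8/5.$$

By Cauchy–Schwarz, the unit vectors that satisfy the last inequality have Gaussian width at most $\sqrt{(8/5)\operatorname{tr}D}=\sqrt{0.8\,\ell}$. Since $\sqrt{\ell-1}-\sqrt{0.8\,\ell}>0.1\sqrt\ell$, fact (G4) shows that such a $y$ exists with probability at most $e^{-\ell/200}$.

Next, let $G$ consist of the first $k$ columns of $\Omega$. We have $H\succeq\nu D$. By interlacing and (G4), except with probability $e^{-\ell/200}$,

$$\lambda_k(\Omega^TH\Omega)\ge\nu\,\sigma_{\min}^2(D^{1/2}G)\ge\nu\big(\sqrt{\ell/2-1}-\sqrt k-0.1\sqrt\ell\big)^2\ge0.35^2\,\nu\ell.$$

Finally, $(5/3)/0.35^2<14$. ∎

*Proof of Theorem 1.4.* Note that $\Omega^TB_\mu\Omega=Y^TY+\mu\Omega^TY$ and $B_\rho\preceq\hat\kappa B_\mu$. Lemma 6.1, applied to $B_\mu$, gives $\|B_\rho/\Omega\|\le14\hat\kappa\hat\gamma\mu^2$. The first claim follows from Proposition 3.3.

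Now assume that $\ell\ge32(d_{\rm eff}(\mu)+1)$. Then $k\ge2d_{\rm eff}(\mu)$, which forces $\lambda_k(A)\le\mu$. Since $\hat\lambda_\ell\le\lambda_\ell(A)$, we obtain $\hat\kappa\le2$.

Form $B'$ from $B_\mu$ by setting its $k-1$ largest eigenvalues to zero. For $0\le x\le\mu$, we have $x(x+\mu)\le4\mu^2x/(x+\mu)$. Therefore

$$\|B'\|\le2\mu^2,\qquad\operatorname{tr}B'\le4\mu^2d_{\rm eff}(\mu)\le\mu^2\ell/8.$$

By Weyl's inequality and (G1), except with probability $e^{-\ell/200}$,

$$\mu\sqrt{\ell\hat\gamma}\le\|(B')^{1/2}\Omega\|\le\big(1.1\sqrt2+8^{-1/2}\big)\mu\sqrt\ell<2\mu\sqrt\ell.\qquad∎$$

### 6.2. Practical parameter selection

Theorem 1.4 suggests a small change to Strategy 2.

**Algorithm 6.1 (Self-certifying Nyström preconditioner).**

1. Set $\ell=\ell_0\ge200$.
2. Extend $\Omega$ and $Y=A\Omega$ to $\ell$ columns. Compute $\hat\kappa$ and $\hat\gamma$.
3. If $\hat\kappa\le2$ and $\hat\gamma\le4$, or if $\ell=n$, return $P$. Otherwise, replace $\ell$ by $\min\{2\ell,n\}$ and go to step 2.

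Take a union bound over the sketch sizes. With probability at least $1-4e^{-\ell_0/200}$, the algorithm stops with

$$\ell\le\max\{\ell_0,\,64(d_{\rm eff}(\mu)+1)\}\qquad\text{and}\qquad\kappa_2(M)<25.$$

Computing $\hat\gamma$ takes $O(n\ell^2)$ operations, the same order as forming $\hat A$. Formula (1.1) refers to the Gaussian test matrix. An implementation that factors $\Omega=QR$ and computes $AQ$ recovers $Y$ as $(AQ)R$.

## 7. Conclusion

The empirical condition number can understate the true one by a factor of order $\sqrt{n\ell}$, and by no more. It still certifies $O(n^{1/3})$ iterations and $O(\ell+n^{1/5})$ matvecs for any fixed accuracy, and both exponents are optimal in the sense of Theorem 1.3. One additional eigenvalue of an $\ell\times\ell$ matrix turns the test into a certificate of constant condition number.

Two questions remain open. For sketch sizes between about $n^{1/5}$ and $n^{1/2}$, we have shown that the spectral envelope is sharp, but we have no matching lower bound on the iteration count. We also do not know whether the powers of $\log(1/\epsilon)$ in Corollary 1.2 are optimal. The constants have not been tuned, and we report no numerical experiments.

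## References

[1] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986).

[2] O. Balabanov, C. Ju, K. He, A. Jeendgar, and M. W. Mahoney, *Preconditioning via randomized range deflation (RandRAND)*, arXiv:2509.19747.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.

[4] T. Chen, C. Huber, E. Lin, and H. Zaid, *Preconditioning without a preconditioner using randomized block Krylov subspace methods*, arXiv:2501.18717.

[5] S. Dasgupta and A. Gupta, *An elementary proof of a theorem of Johnson and Lindenstrauss*, Random Structures Algorithms, 22 (2003).

[6] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

[7] M. Dereziński, C. Musco, and J. Yang, *Faster linear systems and matrix norm approximation via multi-level sketched preconditioning*, arXiv:2405.05865.

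[8] E. N. W. Epperly, D. Kressner, and Y. Nakatsukasa, *Randomized algorithms in numerical linear algebra for scientific computing*, arXiv:2610.38157.

[9] E. N. Epperly and J. A. Tropp, *Efficient error and variance estimation for randomized matrix computations*, SIAM J. Sci. Comput., 46 (2024).

[10] Z. Frangella, J. A. Tropp, and M. Udell, *Randomized Nyström preconditioning*, arXiv:2110.02820.

[11] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math., 50 (1985).

[12] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011).

[13] A. Hinrichs, D. Krieg, E. Novak, J. Prochno, and M. Ullrich, *Random sections of ellipsoids and the power of random information*, Trans. Amer. Math. Soc., 374 (2021).

[14] L. Lazzarino, K. J. Pearce, and N. Pritchard, *Efficient error estimators for generalized Nyström*, arXiv:2601.11493.

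[15] M. Meier and Y. Nakatsukasa, *Fast randomized numerical rank estimation for numerically low-rank matrices*, Linear Algebra Appl., 686 (2024).

[16] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[17] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed., Wiley, 1990.

[18] E. Romanov, F. Zhang, and M. Pilanci, *Newton meets Marchenko–Pastur: Massively parallel second-order optimization with Hessian sketching and debiasing*, ICLR, 2025.

[19] M. Rudelson and R. Vershynin, *Smallest singular value of a random rectangular matrix*, Comm. Pure Appl. Math., 62 (2009).

[20] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM, 2003.

[21] S. Zhao, Z. Frangella, and M. Udell, *NysADMM: Faster composite convex optimization via low-rank approximation*, ICML, 2022.

## Appendix A. Proofs of the technical lemmas

### A.1. Proof of Lemma 5.1

Condition on the internal randomness of the algorithm. We may assume that the queries $v_1,\dots,v_m$ are orthonormal. Let $V_i=[v_1,\dots,v_i]$, let $\mathcal C_i$ be the energy captured by its range, and set

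$$r_i=e_1-WV_i(V_i^TWV_i)^{-1}V_i^Te_1.$$

This residual is orthogonal to $V_i$ and is determined by the first $i$ answers.

Given those answers, $W/V_i$ is a Wishart matrix on $\operatorname{range}(V_i)^\perp$, with dimension and degrees of freedom $d=k-i$ [3]. To verify this by induction, choose a basis that starts with $v_{i+1}$. The Bartlett decomposition writes the first column of $W/V_i$ as $(\alpha,\sqrt\alpha\,g)$, where $\alpha\sim\chi_d^2$ and $g\in\mathbb R^{d-1}$ is an independent standard normal vector. The next Schur complement is Wishart and independent of both.

Write $r_i=(r',r'')$ in this basis, with $r'$ a scalar. One step of Gaussian elimination gives

$$\mathcal C_{i+1}=\mathcal C_i+(r')^2/\alpha,\qquad r_{i+1}=r''-r'g/\sqrt\alpha.$$

In conditional expectation, both $\mathcal C_i$ and $\|r_i\|^2$ increase by $(r')^2/(d-2)$. Hence $\mathbb E\|r_i\|^2=1+\mathbb E\,\mathcal C_i$, and

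$$1+\mathbb E\,\mathcal C_{i+1}\le(1+\mathbb E\,\mathcal C_i)\,\frac{k-i-1}{k-i-2}.$$

The product telescopes to $(k-1)/(k-1-m)$. ∎

### A.2. Proof of Lemma 5.2

The argument is a random version of the classical interpolation bound for Fekete points. By [16, Thm. 3.3.4], the unordered cosines have joint density

$$f(c_1,\dots,c_\ell)\propto\prod_{i<j}|c_i^2-c_j^2|\prod_iw(c_i)\quad\text{on }[0,1]^\ell,$$

where $w(x)=(1-x^2)^\alpha$ and $\alpha=(n-2\ell-1)/2\in[n/5,n/2]$.

*An interpolation inequality.* Let $L_i(x)=\prod_{j\ne i}(x^2-c_j^2)/(c_i^2-c_j^2)$. The quantity $|L_i(x)|w(x)/w(c_i)$ is the factor by which $f$ changes when $c_i$ is replaced by $x$. Consequently,

$$\mathcal L:=\sum_{i=1}^\ell\int_0^1\frac{|L_i(x)|w(x)}{w(c_i)}\,dx\qquad\text{satisfies}\qquad\mathbb E\,\mathcal L=\ell.$$

With probability at least $0.99$, we have $\mathcal L\le100\ell$. On that event, Lagrange interpolation shows that every even polynomial $q$ of degree at most $2\ell-2$ satisfies

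$$\int_0^1|q|\,w\le100\,\ell\,\max_i|q(c_i)|\,w(c_i). \tag{A.1}$$

Suppose that $J=[x_0-\Delta,x_0+\Delta]\subset[0,\frac12\sqrt{\ell/n}]$ contains no $c_i$. We construct a polynomial that violates (A.1).

*Cancelling the weight.* Set $m=\lfloor(\ell-1)/2\rfloor$, and let $Q(u)$ be the Taylor polynomial of $(1-u)^{-\alpha}$ of degree $m$. Then

$$\psi(x):=Q(x^2)w(x)=\mathbb P\{N\le m\},$$

where $N$ is negative binomial with $\mathbb E s^N=((1-x^2)/(1-sx^2))^\alpha$ and mean $\alpha x^2/(1-x^2)$. Markov's inequality, applied to $N$ and to $2^{-N}$, gives

$$\psi\ge\tfrac12\ \text{ on }J,\qquad0\le\psi(x)\le\min\{1,\,2^me^{-\alpha x^2/2}\}\ \text{ on }[0,1].$$

*A polynomial that peaks in the gap.* Let $T_m$ be the Chebyshev polynomial, set $D=9\sqrt{\ell/n}$, and define

$$R_\pm(x)=T_m\Big(1+\frac{\Delta^2-(x\mp x_0)^2}{D^2}\Big),\qquad q(x)=Q(x^2)\big(R_+(x)+R_-(x)\big).$$

This polynomial is even and has degree at most $4m\le2\ell-2$.

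Take $x\in[0,1]\setminus J$. If $x\le D/2$, both Chebyshev arguments lie in $[0,1]$, so $|q|w\le2$. If $x>D/2$, they have magnitude at most $4x^2/D^2$. Using $|T_m(v)|\le(2\max\{1,|v|\})^m$ and $16m/D^2\le n/10\le\alpha/2$, we again obtain

$$|q(x)|w(x)\le2(16x^2/D^2)^me^{-\alpha x^2/2}\le2\exp(16mx^2/D^2-\alpha x^2/2)\le2.$$

So the right side of (A.1) is at most $200\ell$.

On the other hand, when $|x-x_0|\le\Delta/2$, we have $|R_-(x)|\le1$ and

$$R_+(x)\ge\tfrac12(1+\Delta/D)^m\ge\tfrac12n^5$$

for large $n$. Since $\Delta\ge1/n$, the left side of (A.1) is at least $n^4/5$. This is a contradiction. ∎

### A.3. Proof of Lemma 5.3

We use the extremal growth of Chebyshev polynomials and the derivative inequalities of Markov and Bernstein [17]. Set $q(y)=p(y)(1-y/y_2)^{9t}$, which has degree at most $10t$. Write $\|q\|$ for its maximum modulus on $[y_1,y_2]$.

For $y\in[y_2/2,y_2]$, Chebyshev's growth bound gives

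$$|q(y)|\le2^{-9t}\,26^t\max_{[y_2/8,\,y_2/4]}|p|\le\big(26\,(2/3)^9\big)^t\|q\|<\|q\|.$$

Thus the maximum is attained at some $y_\star\le y_2/2$.

Apply Markov's inequality on $[y_1,2y_1]$ and Bernstein's inequality on $[2y_1,3y_2/4]$, both relative to the interval $[y_1,y_2]$. We obtain

$$y\,|q'(y)|\le C(t+t^2y_1/y_2)\|q\|\qquad\text{for }y_1\le y\le3y_2/4.$$

The hypothesis on $h$ now ensures that $|p|\ge|q|\ge\|q\|/2$ throughout $[y_\star,(1+h)y_\star]$. This interval meets $S$.

Finally, with $r=\sqrt{y_1/y_2}\le8^{-1/2}$, Chebyshev's growth bound yields

$$1=q(0)\le\|q\|\Big(\frac{1+r}{1-r}\Big)^{10t}\le\|q\|\,e^{30tr}.$$

Combining the last two estimates completes the proof. ∎
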